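\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Why ReLU Networks Extrapolate Linearly:\\ A Short Proof from the Tangent at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Xu et al.\ that a two-layer ReLU network, trained in the neural tangent kernel (NTK) regime, becomes linear along every ray from the origin, with slope error $O(1/t)$ at distance $t$. We prove it with one change of variable and Taylor's theorem. The bias is retained, and no feature map or estimate on activation patterns is needed. The proof improves the rate to $O(1/t^2)$, which is optimal, and it applies at every depth. We also give an explicit constant, and a short proof of the companion results on linear target functions.
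\end{abstract}

\section{Introduction}

Training data constrain a predictor only at finitely many points. What the predictor does far from them is decided by the model and the learning rule. For multilayer perceptrons (MLPs) with ReLU activation, \citet[Theorem~1]{xu} found a general pattern. If $f$ is a two-layer MLP trained in the NTK regime, then every direction $v$ has a limiting slope $\beta_v$, and for all $h>0$,
\begin{equation}\label{eq:xu}
\frac{f((t+h)v)-f(tv)}{h}=\beta_v+O(1/t)\qquad\text{as }t\to\infty .
\end{equation}

The content of this theorem lies in the \emph{bias}. A network without bias is positively homogeneous, hence exactly linear on rays. A network with bias sees the input $(tv,1)$, and at infinite width some neurons switch on or off at every distance $t$. The original proof controls these neurons. It passes to a minimum-norm problem in an infinite-dimensional feature space and splits the difference quotient into four integrals. It then weighs growing integrands against the shrinking measure of the set of switching neurons.

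We avoid these steps by averaging over the neurons first. The predictor is $f(x)=F(x,1)$ for a positively homogeneous function $F$, so
\[
f(tv)=t\,G(1/t),\qquad\text{where } G(s)=F(v,s).
\]
The far end of the ray is now the ordinary point $s=0$. The kernel is smooth unless its two arguments are parallel, and $(v,0)$ is never parallel to a training input $(x_i,1)$. Hence $G$ is smooth at $0$. The slope of $f$ along the ray is $G(s)-sG'(s)$ with $s=1/t$, and by Taylor's theorem this is $G(0)+O(s^2)$. That is the whole argument.

In summary, we prove (\ref{eq:xu}) in a few lines, with the optimal rate $O(1/t^2)$ (Theorem~\ref{thm:main}). The complete proof, including the computation of the kernel, is in Appendices~\ref{app:main} and~\ref{app:kernel}. The remaining results are supplements, and that proof uses none of them.

\subsection{Related work}

The closest work is \citet{xu}, to whom the statement is due. Their proof already rescales $(tv,1)$ to $(v,1/t)$ inside the activation indicators; we rescale the whole predictor and then differentiate. \citet{wu} use homogeneity to describe extrapolation for deep MLPs and polynomial networks. Their kernels have no bias, so the error term in (\ref{eq:xu}) does not arise. \citet{ziomek} show that deep NTKs are approximately homogeneous in a large argument, deduce that predictions can be unbounded, and note linear extrapolation as a special case. Our concern is the convergence of increments and its rate, which the leading-order growth alone does not determine (consider $t+\sin t$). \citet{kim} applies the feature-space method to training data translated far from the origin. Finite ReLU networks are eventually affine on rays because they have finitely many linear regions \citep{hein}, an argument that is unavailable at infinite width.

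Our ingredients are classical. The kernel formula comes from \citet{cho}; see \citet{bietti} for the NTK. Treating a biased network as a homogeneous one in one more dimension is standard \citep{bach,bietti}. So is the view of an asymptote as a tangent at infinity, which comes from projective geometry. For linear targets we use that the odd part of the bias-free kernel is linear, a fact known from its expansion in spherical harmonics \citep{basri,bietti}.

\section{Preliminaries}

Let $\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$ be any training set, and let $R=\max_i\|x_i\|$. We write $\sigma(a)=\max(a,0)$, and $\hat x=(x,1)$ for an input with its bias coordinate. A function is \emph{homogeneous} if $F(\lambda z)=\lambda F(z)$ for all $\lambda>0$, and \emph{smooth} means $C^\infty$.

\textbf{The NTK regime.} Up to a constant factor that does not affect predictions, the neural tangent kernel \citep{jacot} of a two-layer ReLU MLP is
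\begin{equation}\label{eq:ntk}
K(z,u)=\E\big[\sigma(w^\top z)\,\sigma(w^\top u)\big]+z^\top u\;\pr\big(w^\top z\ge0,\ w^\top u\ge0\big),\qquad w\sim\mathcal N(0,I).
\end{equation}
We use the same model of training as \citet[Appendices~A and~B.1]{xu}.

\begin{definition}\label{def:ntk}
(NTK predictor). The two-layer ReLU MLP trained with squared loss in the NTK regime is the kernel regression predictor
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^n\alpha_i\,K(\hat x,\hat x_i),\qquad \alpha=\mathbf K^{+}y,
\end{equation}
where $\mathbf K^+$ is the (pseudo-)inverse of the matrix $\mathbf K=\big(K(\hat x_i,\hat x_j)\big)_{i,j}$.
\end{definition}

\section{How ReLU MLPs Approach a Line}

We first state the main theorem and discuss its rate and constant. We then turn to deeper networks.

\subsection{Linear Extrapolation at the Optimal Rate}

\begin{theorem}\label{thm:main}
(Linear extrapolation). Let $f$ be a two-layer ReLU MLP trained with squared loss in the NTK regime, and let $T>R$. There is a constant $C$ with the following property. For every unit vector $v$ there are numbers $\beta_v$ and $\gamma_v$ such that, for all $t\ge T$ and $h>0$,
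\begin{equation}\label{eq:main}
\left|\frac{f((t+h)v)-f(tv)}{h}-\beta_v\right|\le\frac{C}{t^2},
\qquad
\big|f(tv)-\beta_v t-\gamma_v\big|\le\frac Ct .
\end{equation}
The slope is $\beta_v=\sum_i\alpha_iK\big((v,0),\hat x_i\big)$.
\end{theorem}

The first inequality contains both assertions of Theorem~1 of \citet{xu}. For each $h>0$, the increment $f(tv+hv)-f(tv)$ tends to $\beta_vh$. Moreover, the slope error is below $\epsilon$ once $t>\max(T,\sqrt{C/\epsilon})$, a threshold of order $\epsilon^{-1/2}$ in place of $\epsilon^{-1}$. Other nonzero vectors $v$ reduce to unit vectors by rescaling $t$ and $h$, and $v=0$ is trivial. The proof allows arbitrary coefficients $\alpha_i$, so it also covers ridge regularization and early stopping.

\textbf{The rate is optimal.} Train on the single example $(x_1,y_1)=(0,1)$. For a unit vector $v$ and $t>0$, the angle between $(tv,1)$ and $(0,1)$ is $\arctan t$. The kernel formula (\ref{eq:closed}) gives $\alpha_1=1$ and
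\[
f(tv)=1+\frac{t}{2\pi}-\frac{\arctan t}{\pi},\qquad
\frac{d}{dt}f(tv)=\frac1{2\pi}-\frac1{\pi(1+t^2)} .
\]
Thus neither exponent in (\ref{eq:main}) can be improved.

\textbf{The size of the constant.} Theorem~\ref{thm:main} holds outside any ball around the origin that contains the data in its interior. One more calculation makes it fully quantitative, with no explicit dependence on the dimension (proof in Appendix~\ref{app:const}).

\begin{proposition}\label{prop:const}
(Explicit constant). In Theorem~\ref{thm:main} one may take
\[
C=\frac{T}{2(T-R)}\sum_{i=1}^n|\alpha_i|\,\big(1+\|x_i\|^2\big).
\]
\end{proposition}

\subsection{MLPs with More Layers}

The proof of Theorem~\ref{thm:main} uses only two properties of the kernel: it is homogeneous, and it is smooth at non-parallel pairs. Both pass from one layer to the next. This gives the extension to deeper networks that \citet{xu} anticipated (proof in Appendix~\ref{app:deep}).

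\begin{theorem}\label{thm:deep}
(Any depth). Theorem~\ref{thm:main} remains true when $K$ is replaced by the NTK $K_L$ of a ReLU MLP with $L\ge1$ hidden layers, defined in (\ref{eq:deep}). The layers after the first may have biases as well.
\end{theorem}

\section{When the Line Is the Right One}

A limiting slope need not be the slope of the target. \citet[Lemma~1 and Theorem~2]{xu} give two conditions under which a linear target is learned correctly. Their proofs use the kernel without the bias coordinate. In this section we do the same, and replace $\hat x,\hat x_i$ by $x,x_i$ in Definition~\ref{def:ntk}. Both results then follow from the identity $K(x,u)-K(x,-u)=u^\top x$ (proof in Appendix~\ref{app:linear}).

\begin{theorem}\label{thm:linear}
(Linear targets). Let $g(x)=\beta^\top x$, and let $f_n$ be the bias-free two-layer NTK predictor trained on $\{(x_i,g(x_i))\}_{i=1}^n$.
\begin{enumerate}
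\item[(a)] If the inputs include $\pm u_1,\dots,\pm u_k$ and $\beta\in\operatorname{span}(u_1,\dots,u_k)$, then $f_n=g$.
\item[(b)] If the inputs are i.i.d.\ from a distribution whose support contains a positive multiple of $\beta$ and a positive multiple of $-\beta$, then almost surely $\sup_{x\ne0}|f_n(x)-g(x)|/\|x\|\to0$.
\end{enumerate}
\end{theorem}

\textbf{Comparing the conditions.} Part (a) includes their case of an orthogonal basis together with its negative. Part (b) needs two directions in the support, where they assume a connected set that meets all directions and obtain convergence in probability. The bias cannot be restored in (a). With it, the target $g(x)=x$ and the inputs $\pm1\in\R$ give coefficients $\pm\pi/(2\pi-1)$, and the limiting slope is $\pi/(2\pi-1)\ne1$.

\section{Conclusion}

In homogeneous coordinates, the far end of a ray is a point that differs from every training input. The NTK predictor is smooth there, and linear extrapolation is its first-order Taylor expansion. This gives the limiting slope, the asymptote and the optimal rate at once.

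\appendix

\section{Background on the Kernel}

\textbf{Two layers.} Consider the network $m^{-1/2}\sum_{j=1}^m a_j\sigma(w_j^\top z)$ with independent standard Gaussian parameters. The expected inner product of its parameter gradients at $z$ and $u$ is (\ref{eq:ntk}): the first term comes from the $a_j$ and the second from the $w_j$. The following evaluation is due to \citet{cho}. We reprove it in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $z,u$ be nonzero vectors at angle $\theta\in[0,\pi]$. The probability in (\ref{eq:ntk}) is $(\pi-\theta)/(2\pi)$, and the expectation is $\|z\|\|u\|\big(\sin\theta+(\pi-\theta)\cos\theta\big)/(2\pi)$. Hence
\begin{equation}\label{eq:closed}
K(z,u)=\frac{\|z\|\|u\|}{2\pi}\big(\sin\theta+2(\pi-\theta)\cos\theta\big).
\end{equation}
In particular, $K$ is homogeneous in each argument, and it is smooth wherever $z$ and $u$ are linearly independent.
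\end{lemma}

\textbf{More layers.} Fix a weight variance $c_w>0$ and a bias variance $c_b\ge0$. For $z,u\in\R^{d+1}$, let $\Sigma_0(z,u)=K_0(z,u)=z^\top u$ and
\begin{equation}\label{eq:deep}
\begin{aligned}
\Sigma_\ell(z,u)&=c_w\,\E[\sigma(X)\sigma(Y)]+c_b\,z_{d+1}u_{d+1},\\
K_\ell(z,u)&=\Sigma_\ell(z,u)+c_w\,K_{\ell-1}(z,u)\,\pr(X\ge0,\ Y\ge0).
\end{aligned}
\end{equation}
Here $(X,Y)\sim\mathcal N(0,\Lambda_{\ell-1})$, where $\Lambda_{\ell-1}$ is the $2\times2$ Gram matrix of the kernel $\Sigma_{\ell-1}$ at $z,u$. For $z=\hat x$ and $u=\hat x'$ the factor $z_{d+1}u_{d+1}$ equals $1$, and (\ref{eq:deep}) is the usual NTK recursion with biases \citep{jacot}. The kernel (\ref{eq:ntk}) is $K_1$ with $c_w=1$ and $c_b=0$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
G_v(s)=\sum_{i=1}^n\alpha_i\,K\big((v,s),(x_i,1)\big).
\]
The vectors $(v,s)$ and $(x_i,1)$ are linearly dependent only if $v=sx_i$. This cannot happen on the compact set $\{\|v\|=1,\ 0\le s\le1/T\}$, because $\|x_i\|<T$. By Lemma~\ref{lem:kernel}, $G_v(s)$ is smooth in $(v,s)$ near this set. So $|G_v''(s)|\le2C$ on it for some constant $C$. Put $\beta_v=G_v(0)$ and $\gamma_v=G_v'(0)$.

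Let $t\ge T$ and $s=1/t$. By homogeneity, $f(tv)=t\,G_v(1/t)$. Differentiating, and applying Taylor's theorem at $s$, we get
\[
\left|\frac{d}{dt}f(tv)-\beta_v\right|=\big|G_v(s)-sG_v'(s)-G_v(0)\big|\le Cs^2=\frac C{t^2}.
\]
The difference quotient in (\ref{eq:main}) is the average of this derivative over $[t,t+h]$, which proves the first inequality. Taylor's theorem at $0$ gives $|G_v(s)-\beta_v-\gamma_vs|\le Cs^2$, and multiplying by $t$ proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

The law of $(w^\top z,w^\top u)$ depends only on $\|z\|$, $\|u\|$ and $\theta$. We may therefore work in the plane, with $z=\|z\|(1,0)$, $u=\|u\|(\cos\theta,\sin\theta)$ and $w=\rho(\cos\varphi,\sin\varphi)$. The angle $\varphi$ is uniform and independent of $\rho$, and $\E\rho^2=2$. Both inner products are positive exactly on the arc $\theta-\pi/2<\varphi<\pi/2$. Its length is $\pi-\theta$, and
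\[
\int_{\theta-\pi/2}^{\pi/2}2\cos\varphi\cos(\varphi-\theta)\,d\varphi
=\int_{\theta-\pi/2}^{\pi/2}\big(\cos(2\varphi-\theta)+\cos\theta\big)\,d\varphi
=\sin\theta+(\pi-\theta)\cos\theta .
\]
This gives the formulas. Smoothness follows because $\theta=\arccos\big(z^\top u/(\|z\|\|u\|)\big)$ and $\arccos$ is smooth on $(-1,1)$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

Let $\delta=1-R/T\in(0,1]$. Fix $u=\hat x_i$, and let $z=(v,s)$ with $\|v\|=1$ and $0\le s\le1/T$. By Appendix~\ref{app:main}, it suffices to show $|\partial_s^2K(z,u)|\le\|u\|^2/\delta$.

Write $z=a\,u/\|u\|+p$ with $p\perp u$. Put $b=\|p\|$ and $r=\|z\|=\sqrt{a^2+b^2}\ge1$. In Lagrange's identity, keep only the terms that involve the last coordinate:
\[
b^2\|u\|^2=\sum_{j<k}(z_ju_k-z_ku_j)^2\ge\|v-sx_i\|^2\ge\delta^2 .
\]
Both $a$ and $p$ are affine in $s$, with $(a')^2+\|p'\|^2=1$. Since $|b'|\le\|p'\|$, we obtain
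\[
(a')^2+(b')^2\le1,\qquad 0\le b''=\frac{\|p'\|^2-(b')^2}{b}\le\frac{\|u\|}{\delta}.
\]
By (\ref{eq:closed}), $K(z,u)=\|u\|H/(2\pi)$ with $H=b+\pi a+2a\arctan(a/b)$. The partial derivatives we need are $H_b=1-2a^2/r^2$ and $(H_{aa},H_{ab},H_{bb})=4br^{-4}\,(b^2,-ab,a^2)$. Therefore
\[
\frac{d^2H}{ds^2}=\frac{4b\,(ba'-ab')^2}{r^4}+\Big(1-\frac{2a^2}{r^2}\Big)b'' .
\]
By Cauchy--Schwarz, the first term lies between $0$ and $4b/r^2\le4$. The second has absolute value at most $\|u\|/\delta$. As $\|u\|/\delta\ge1$, we conclude that $|\partial_s^2K(z,u)|\le5\|u\|^2/(2\pi\delta)\le\|u\|^2/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

We check by induction the two properties used in Appendix~\ref{app:main}. Both are clear for $\ell=0$.

\textbf{Homogeneity.} Suppose $\Sigma_{\ell-1}$ and $K_{\ell-1}$ are homogeneous in each argument. Replacing $z$ by $\lambda z$ then replaces $(X,Y)$ by $(\lambda X,Y)$ in law. By (\ref{eq:deep}), it multiplies $\Sigma_\ell$ and $K_\ell$ by $\lambda$. The same holds for $u$ by symmetry.

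\textbf{Smoothness.} Suppose that, on the open set of linearly independent pairs $(z,u)$, the matrix $\Lambda_{\ell-1}$ is positive definite and both $\Lambda_{\ell-1}$ and $K_{\ell-1}$ are smooth. Apply Lemma~\ref{lem:kernel} to two vectors with Gram matrix $\Lambda_{\ell-1}$. It shows that $\E[\sigma(X)\sigma(Y)]$ and $\pr(X\ge0,Y\ge0)$ are smooth functions of this matrix. So are $\E[\sigma(X)^2]=\E[X^2]/2$ and $\E[\sigma(Y)^2]=\E[Y^2]/2$. Hence $\Lambda_\ell$ and $K_\ell$ are smooth.

Since $(X,Y)$ has positive density on the positive quadrant, $\sigma(X)$ and $\sigma(Y)$ are linearly independent in $L^2$. The matrix $\Lambda_\ell$ is $c_w$ times their Gram matrix plus a positive semidefinite matrix, so it is positive definite. This completes the induction, and Appendix~\ref{app:main} applies verbatim to $K_L$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\R^d$, and write $k_u=K(\cdot,u)$. By (\ref{eq:closed}), $\|k_u\|_{\mathcal H}=\|u\|$ and $K$ is continuous, so the map $u\mapsto k_u\in\mathcal H$ is continuous. Replacing $u$ by $-u$ replaces $\theta$ by $\pi-\theta$ in (\ref{eq:closed}), which gives
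\begin{equation}\label{eq:odd}
k_u(x)-k_{-u}(x)=u^\top x .
\end{equation}
In particular $g=k_\beta-k_{-\beta}\in\mathcal H$.

Let $V_n=\operatorname{span}(k_{x_1},\dots,k_{x_n})$. Since $y_i=\langle g,k_{x_i}\rangle_{\mathcal H}$, the equations $\mathbf K\alpha=y$ are the normal equations for the orthogonal projection of $g$ onto $V_n$. They are therefore solvable, and $f_n$ is that projection. By Cauchy--Schwarz,
\[
|f_n(x)-g(x)|=|\langle f_n-g,k_x\rangle_{\mathcal H}|\le\|x\|\,\operatorname{dist}_{\mathcal H}(g,V_n).
\]

(a) If $\beta=\sum_jc_ju_j$, then $g=\sum_jc_j(k_{u_j}-k_{-u_j})\in V_n$ by (\ref{eq:odd}), so the distance is zero.

(b) Let $\lambda\beta$ and $-\mu\beta$ lie in the support, with $\lambda,\mu>0$. Almost surely the samples come arbitrarily close to both points. By continuity, the distances from $k_{\lambda\beta}$ and $k_{-\mu\beta}$ to the increasing spaces $V_n$ tend to zero. So does the distance from $g=\lambda^{-1}k_{\lambda\beta}-\mu^{-1}k_{-\mu\beta}$. \qed

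\end{document}
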